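# A UNIFORMLY CONVERGENT CUTTING PLANE METHOD FOR RATIONAL APPROXIMATION OF TYPE $(l,m)$, $l\ge m-1$

Claude

*Autonomous unpublished manuscript*

ABSTRACT

An algorithm is given which approximates any continuous $f$, $\|f\|\le1$, by a rational function of type $(l,m)$, $l\ge m-1$, to within $\varepsilon$ of the best error. It uses exact arithmetic, polynomial root finding and searches for a level crossing of the error curve. The number of these operations is polynomial in $l+m$ and $\log(1/\varepsilon)$, independently of $f$. For arbitrary types, a simpler algorithm has a bound involving the modulus of continuity of $f$.

## 1. Introduction

Consider a continuous real function $f$ on $I=[0,1]$ with $\|f\|\le1$ in the maximum norm. Changes of scale bring any continuous function on a finite interval to this form. Write $R_{l,m}$ for the set of real quotients $P/Q$ with $\deg P\le l$, $\deg Q\le m$ and $Q>0$ on $I$. It contains a best approximation $R^*$ to $f$ (see [3]). Put $d^*=\|f-R^*\|$.

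Har-El and Kaniel [9] compute $R^*$ by alternating a finite linear program with a line search. Their convergence theorem assumes that every error curve has finitely many positive maxima and negative minima, and it gives no rate. The differential correction algorithm converges from any start, and does so quadratically in the nondegenerate case ([2], [4]). On an interval, however, each of its steps has infinitely many constraints. So does each step of bisection on the error level [3]. The Remes algorithm is fast locally but may break down [5]. The hybrid method of [11] is guaranteed to converge on finite sets. The methods of [8] and [10] are superlinear under restrictions on the denominator or regularity assumptions.

To our knowledge, no earlier result bounds the total work uniformly in $f$. The difficulty is that the poles of $R^*$ may lie arbitrarily close to $I$, at unknown places and on many scales.

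For $l\ge m-1$ we construct an algorithm with such a bound, polynomial in $l+m$ and $\log(1/\varepsilon)$. Its steps use exact root finding and exact searches for a level crossing. It needs no smoothness, nondegeneracy, finiteness of extrema or lower bound on the denominator. It finds the places and scales at which poles are needed, and magnifies them. For arbitrary $(l,m)$ we obtain a bound that depends on $f$ only through its modulus of continuity.

The ellipsoid method [7] and bisection on the level are standard. Splitting a rational function along annuli is an elementary form of the bubble tree decomposition (see [12]). Shortening large gaps between scales is in the spirit of [6] and [13].

## 2. The cutting plane algorithm

Given $0<\varepsilon\le1$, denote $n=l+m+2$, $L=n+\log(1/\varepsilon)$ and

$$\eta=\frac{\varepsilon}{6m+8},\qquad N=(n+2)^6,\qquad \tau=\frac{\eta}{16N},\qquad M=\frac{12\cdot7^n}{\tau},$$

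$$\Gamma=M^{4n+4},\qquad B=2\Gamma^2,\qquad \Lambda=B^5 .$$

Let $T$ be the least integer exceeding

$$2n(n+1)\log\left[120\,\Lambda^{m(N+1)}(14M^5)^n/\eta\right].\tag{1}$$

Then $\log M=O(L)$, $\log\Lambda=O(nL)$ and $T=O(n^{10}L)$. All implied constants are absolute. Poles are finite and are counted with multiplicity. The *height* of a point $\zeta\in\mathbb C$ is $h(\zeta)=\operatorname{dist}(\zeta,I)$.

Given polynomials $P,Q$, a level $D>0$, a point of $I$ and a direction, a *crossing search* finds the first $x\in I$ from that point on at which

$$|P(x)-f(x)Q(x)|\ge DQ(x).\tag{2}$$

It returns $x$ and $f(x)$, or reports that there is no such point.

**Cuts.** Fix a type $(l',m')$ with $m'\le m$ and $\nu=l'+m'+2\le n$. Identify a pair $(P,Q)$ of this type with its vector of coefficients in powers of $\xi=(x-t)/a$. Unless otherwise stated, $\xi=x$.

A *run* maintains an ellipsoid in $\mathbb R^\nu$, initially the ball of radius $6\cdot7^n$ about the origin. A *step* examines the centre $(P,Q)$ and finds a *cut*, that is, an inequality $\phi(P',Q')\le0$ with $\phi\ne0$ linear and $\phi(P,Q)\ge0$. It replaces the ellipsoid by the smallest one containing the half $\phi\le\phi(P,Q)$. This takes $O(n^2)$ operations and multiplies the volume by at most $e^{-1/(2\nu+2)}$ [7, Chapter 3].

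If (2) holds at $x$, and $\sigma=\pm1$ is the sign of $P-fQ$ there (either sign at a zero), we have the cut

$$\sigma[P'(x)-f(x)Q'(x)]\le DQ'(x).\tag{3}$$

If $Q(x)>0$, then for either sign $\sigma$ we have the cut

$$\sigma\Big[P'(x)-\frac{P(x)}{Q(x)}Q'(x)\Big]\le0.\tag{4}$$

**Necks.** Let $c\in I$ and $0<M^2r\le\frac12$. Call $(c,r)$ a *neck* of a rational function $R$ if $R$ has no pole in the ring

$$r/M^2<|z-c|<M^2r .$$

The poles with $|z-c|\le r/M^2$ are *inner*. Denote the sum of their principal parts by $R^-$, and put $R^+=R-R^-$.

For $0<s\le\frac12$, the rings with $r=sM^{2-4i}$, $i=1,\dots,n+1$, are disjoint. Hence any $n$ given points are avoided by one of these rings, and its radius satisfies

$$s/\Gamma\le r/M^2,\qquad M^2r\le s.\tag{5}$$

**Magnification.** Let $\{0,1\}\subset Y\subset I$ and $|Y|\le N$. A *gap* is an interval between consecutive points. We transform a copy $Y_1$ of $Y$ so that $Y_j$ has at least $j$ gaps of length at least $\Lambda^{-j}$. This holds for $j=1$.

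Let $j\le|Y|-2$ and $g=\Lambda^{-j}$. If $Y_j$ has $j+1$ gaps of length at least $g/\Lambda$, put $Y_{j+1}=Y_j$. Otherwise $j$ gaps have length at least $g$, and the rest are shorter than $g/\Lambda$. Let $C$ consist of the endpoints of a maximal string of consecutive short gaps. Choose $c\in C$, taking the endpoint of $I$ if $C$ contains one. It cannot contain both.

Let $\psi(z)=c+\lambda(z-c)$, where $\lambda>1$ stretches the longest gap of the string to $g/\Lambda$. Obtain $Y_{j+1}$ by replacing $C$ with $\psi(C)$. We have

$$\operatorname{dist}(C,Y_j\setminus C)\ge g,\qquad \lambda\operatorname{diam}C\le Ng/\Lambda.\tag{6}$$

So the long gaps keep length at least $g/2$, and $Y_{j+1}$ is as required. In the last set every gap has length at least $\Lambda^{-N}$.

To *pull back* a function $\hat R$ through this dilation, choose a neck $(c,r)$ of $\hat R$ by (5) with $s=g/(5B^2)$, and set

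$$R=\hat R^++\hat R^-\circ\psi,\qquad 
\pi(x)=\begin{cases}\psi(x),&|x-c|\le r/\lambda,\\ c+r\operatorname{sign}(x-c),& r/\lambda\le|x-c|\le r,\\ x,&|x-c|\ge r.\end{cases}\tag{7}$$

The map $\pi$ takes $I$ onto $I$. Pulling back through all the dilations, from the last to the first, gives a function $R$ and a map $\Pi:I\to I$. Here $\Pi$ is the composition of the maps $\pi$, that of the first dilation acting first.

PROCEDURE P1. The data are a type, a level $D$, a point $t\in I$ and a scale $a>0$. Make a run of $T$ steps in the variable $\xi=(x-t)/a$. In each step search for (2) to the right from $t$, and cut by (3). The point found is the *reach* of the centre. If there is none, the reach is $1$ and the run stops. Return the greatest reach $t'$ and, if $t'>t$, the corresponding $G=P/Q$ in lowest terms. Then $|f-G|\le D$ on $[t,t']$.

PROCEDURE P2. The data are a type with $l'\ge m'-1$, a level $D$, a point $x_0\in I$ and a set $Y$. Magnify $Y$, and make a run of $T$ steps as follows.

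(a) If $|P(x)|\ge4Q(x)$ at some $x\in I$, cut by (3) with $f,D$ replaced by $0,4$.

(b) Otherwise pull back $\hat R=P/Q$ to obtain $R$ and $\Pi$. By two crossing searches find a point $x$ nearest to $x_0$ with $|R(x)-f(x)|\ge D$. Call $|x-x_0|$ the *radius* of $R$. Cut by (4) at $\Pi(x)$, with $\sigma=\operatorname{sign}(R(x)-f(x))$. If there is no such $x$, the radius is infinite and the run stops.

Return the greatest radius and a function $G$ attaining it. If (b) never occurs, return the radius $0$.

TEST OF A LEVEL $\Delta\in[0,1]$. Denote $\Delta_j=\Delta+j\eta$.

(i) Start with $t=0$ and $X=\{0,1\}$. Apply P1 from $t$ with level $\Delta_2$, type $(0,0)$ and $a=1$, obtaining $t'$. If $t'=t$, the test fails. Otherwise apply P1 from $t$ again, with level $\Delta_2$, type $(l,m)$ and $a=t'-t$. Keep the output $G$ with the greater reach $t''$, and call $[t,t'']$ its *piece*. Add to $X$ the point $t''$ and those real parts of poles of $G$ which lie in $I$. Repeat from $t''$ until $1$ is reached. The test fails if $(n+2)^2$ pieces do not suffice.

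(ii) Start with $Y=X$ and perform rounds $i=1,\dots,m$. In round $i$, for every $c\in X$ and $k=0,\dots,m-1$, apply P2 with type $(k,k)$, level $\Delta_{3i+2}$, $x_0=c$ and the current $Y$. Whenever it returns $G$ with radius $\rho>0$, add to $Y$:

- a point of $I$ at distance $\min(\rho,\frac12)$ from $c$;
- for each pole $\zeta$ of $G$ with $h(\zeta)\le\frac12$, the point of $I$ nearest to $\zeta$, and a point of $I$ at distance $h(\zeta)$ from that one.

(iii) Apply P2 with type $(l,m)$, level $\Delta_{3m+4}=\Delta+\varepsilon/2$, $x_0=0$ and the final $Y$. The test succeeds if the radius is infinite, and fails otherwise.

Throughout, $|X|\le(n+2)^3$ and $|Y|\le|X|(1+2m^3)\le N$.

ALGORITHM 1 ($l\ge m-1$). Start with $[u,v]=[0,1]$ and $R=0$. Test $\Delta=(u+v)/2$. On success put $v=\Delta$ and replace $R$ by the output of (iii). On failure put $u=\Delta$. Repeat until $v-u\le\varepsilon/2$.

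ALGORITHM 2 (any $l,m$). Make a single run of type $(l,m)$. If $Q(x)\le0$ at some $x\in I$, cut by $-Q'(x)\le0$. Otherwise find a point $x$ where $|P/Q-f|$ is greatest, and cut by (4), with $\sigma$ the sign of $P/Q-f$ at $x$. Denote by $d_K$ the least error among the function $0$ and the members of $R_{l,m}$ met in $K$ steps.

A step of Algorithm 1 uses at most two crossing searches. A step of Algorithm 2 uses at most one search for a maximum. The remaining work does not involve $f$. It consists of arithmetic operations, comparisons and computations of the zeros of polynomials of degree at most $n$, and their number per step is polynomial in $n$. All operations are taken to be exact.

THEOREM 1. *Let $l\ge m-1$. For every continuous $f$ with $\|f\|\le1$, Algorithm 1 stops after $O(n^{15}L^2)$ steps. It yields $R\in R_{l,m}$ and a number $u$ such that*

$$u\le d^*\le\|f-R\|\le u+\varepsilon .$$

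THEOREM 2. *Let $l,m$ be arbitrary, and let $f$ be continuous with $\|f\|\le1$. Choose $0<\delta\le1$ so that $|f(x)-f(x')|\le\varepsilon/(8n)$ whenever $|x-x'|\le\delta$. Then Algorithm 2 attains $d_K\le d^*+\varepsilon$ with $K=O(n^3\log(1/\delta)+n^4L)$.*

## 3. Convergence

We use Bernstein's inequality [14]. A polynomial of degree $d$ bounded by $1$ on $[-1,1]$ is bounded at $w\in\mathbb C$ by $|w+\sqrt{w^2-1}|^d$, where the branch of larger modulus is taken. Since $3+\sqrt{10}<7$, for a real segment $S$ of length $\rho$ with endpoint $c$ this gives

$$|p(z)|\le7^{\deg p}\max_S|p|,\qquad |z-c|\le\rho.\tag{8}$$

PROPOSITION 1. *Let $J$ be the interval $0\le\xi\le A$, where $A\ge1$. Let $F$ be a rational function of the type of the run, with $|F|\le4$ on $J$ and all poles at distance at least $|J|/H$ from $J$. There is a ball of pairs $(P',Q')$ satisfying*

$$Q'>0,\qquad |P'/Q'-F|\le\eta/2\quad\text{on }J,\tag{9}$$

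*with the following property. If the first $K$ cuts hold throughout the ball, then*

$$K\le2n(n+1)\log\left[120(1+H)^m(14A)^n/\eta\right].\tag{10}$$

*In particular $K<T$ if $A\le M^5$ and $1+H\le\Lambda^{N+1}$.*

PROOF. Write $F=P/Q$ in lowest terms, with $Q>0$ on $J$ and $\max_JQ=1$. The modulus of each linear factor of $Q$ varies on $J$ by a factor of at most $1+H$. Hence $Q\ge1/\kappa$ on $J$, where $\kappa=(1+H)^m$. By (8) and Parseval's identity, the coefficient vector of $(P,Q)$ has norm at most $5\cdot7^n$.

Take the ball about this vector of radius $\beta=\eta/(20\kappa(2A)^n)$. It lies in the initial ball. Its members differ from $P$ and $Q$ on $J$ by at most $\sqrt nA^n\beta\le\eta/(20\kappa)$. So $Q'\ge1/(2\kappa)$, and

$$|P'/Q'-F|=\frac{|(P'-P)-F(Q'-Q)|}{Q'}\le\frac\eta2 .$$

If the ball survives $K$ cuts, comparison of volumes gives $\beta^\nu\le(6\cdot7^n)^\nu e^{-K/(2\nu+2)}$. This implies (10). ∎

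For type $(0,0)$ we may take $A=H=1$, and (9) then holds on the whole line.

PROPOSITION 2. *Let $(c,r)$ be a neck of $R=P/Q$, where $\deg P+\deg Q\le n$. Suppose that $|R|\le5$ on $I\cap[c-M^2r,c+M^2r]$. Then for real $x$*

$$|R^-(x)|\le\tau\ \text{ if }|x-c|\ge r/M,\qquad |R^+(x)-R^+(c)|\le\tau\ \text{ if }|x-c|\le Mr.\tag{11}$$

PROOF. Take $P/Q$ in lowest terms. Let $\rho$ be $\rho_1=2r/M^2$ or $\rho_2=M^2r/2$, and let $S\subset I$ be a segment of length $\rho$ with endpoint $c$. Every pole $\zeta$ has $|\zeta-c|\le\rho/2$ or $|\zeta-c|\ge2\rho$. Therefore $|x-\zeta|\le3|z-\zeta|$ for $x\in S$ and $|z-c|=\rho$. It follows that $\max_S|P|\le5\cdot3^{\deg Q}|Q(z)|$. By (8), $|R(z)|\le5\cdot7^n$ on both circles.

For $|x-c|>\rho_1$ and $|x-c|<\rho_2$ respectively,

$$R^-(x)=\frac1{2\pi i}\oint_{|z-c|=\rho_1}\frac{R(z)\,dz}{x-z},\qquad R^+(x)=\frac1{2\pi i}\oint_{|z-c|=\rho_2}\frac{R(z)\,dz}{z-x}.$$

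Thus both quantities in (11) are at most $5\cdot7^n\cdot2/(M-2)\le\tau$. ∎

In particular, $R^+(c)$ is within $2\tau$ of the values of $R$ at distance $r$ from $c$.

Assume $l\ge m-1$ until Theorem 1 is proved. The reason for this restriction is the following fact.

(∗) *Let $l'\ge m'-1$ and $R\in R_{l',m'}$. A real rational function with the same polynomial part as $R$, with no more poles than $R$, and with none on $I$, also belongs to $R_{l',m'}$.*

Indeed, consider a function with $\mu$ poles. If its polynomial part is nonzero and of degree $e$, its numerator has degree $e+\mu$. If that part is zero, the numerator has degree at most $\mu-1\le m'-1$.

PROPOSITION 3. *Let $F$ and $G$ satisfy the hypotheses of Proposition 2 at the same neck $(c,r)$. Suppose that $\|f-F\|\le D$, and that $|f-G|\le D$ on $I\cap[c-Mr,c+Mr]$. Let $w(x)=r^2/(r^2+(x-c)^2)$. If $c$ is an endpoint of $I$, we also allow the function of degree one equal on $I$ to $r/(r+|x-c|)$. Then*

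$$\tilde F=F^++G^-+[G^+(c)-F^+(c)]\,w\tag{12}$$

*satisfies $\|f-\tilde F\|\le D+3\tau$.*

PROOF. Denote $\gamma=G^+(c)-F^+(c)$, $E_1=F^+-G^++\gamma$ and $E_2=G^--F^-$. Then $|\gamma|\le11\le M\tau$. By (11), $|E_1|\le2\tau$ for $|x-c|\le Mr$, and $|E_2|\le2\tau$ for $|x-c|\ge r/M$.

If $|x-c|\le r/M$, then $1-w\le1/M$, and $\tilde F-G=E_1-\gamma(1-w)$ has modulus at most $3\tau$.

If $|x-c|\ge Mr$, then $w\le1/M$, and $\tilde F-F=E_2+\gamma w$ has modulus at most $3\tau$.

At the remaining points of $I$,

$$\tilde F-[wG+(1-w)F]=wE_1+(1-w)E_2 .$$

The right side has modulus at most $2\tau$, and the convex combination in brackets is within $D$ of $f$. ∎

Call $\zeta$ *$b$-attached* to $Y$ if $h(\zeta)\ge1/b$, or if there are distinct $y,y'\in Y$ with

$$|\zeta-y|\le b|y-y'|,\qquad |y-y'|\le b\,h(\zeta).\tag{13}$$

*Attached* means $B$-attached. The property persists when points are added to $Y$.

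PROPOSITION 4. *Every function $R$ produced in P2 belongs to $R_{l',m'}$ and has $\|R\|\le5$. Suppose that some $F\in R_{l',m'}$ with $\|F\|\le3$ has all its poles attached to $Y$, and that $|f-F|\le D-\eta$ on $I\cap[x_0-\rho,x_0+\rho]$. Then P2 returns a radius greater than $\rho$.*

PROOF. Consider one dilation, in the notation of (6) and (7). Suppose that $|U(x)-U(c)|\le\tau$ for $|x-c|\le r$, and that $|V(x)|\le\tau$ for $|x-c|\ge r$. Then

$$|U+V\circ\psi-(U+V)\circ\pi|\le4\tau\quad\text{on }I.\tag{14}$$

Indeed, $x$ and $\pi(x)$ either coincide or are both within $r$ of $c$. Likewise $\psi(x)$ and $\pi(x)$ either coincide or are both at distance at least $r$ from $c$.

Within distance $g$ of $c$, the interval $I$ coincides with the real line or with a half-line ending at $c$. Hence $h(\psi(\zeta))=\lambda h(\zeta)$ whenever $|\psi(\zeta)-c|<g$. So pulling back puts no pole on $I$, and by (∗) it preserves the type.

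Apply (14) with $U=\hat R^+$ and $V=\hat R^-$ at each dilation. The norm starts below $4$ and grows by at most $4N\tau=\eta/4$ in all, so Proposition 2 is always available. We obtain $\|R\|\le5$ and

$$\|R-\hat R\circ\Pi\|\le\eta/4.\tag{15}$$

Next we carry $F$ forward through the dilations, starting with $F_1=F$. Suppose that $F_j\in R_{l',m'}$, that $\|F_j\|\le3+4(j-1)\tau$, and that its poles are $b$-attached to $Y_j$, where $b=B+j-1\le2B$. If there is no dilation at this stage, put $F_{j+1}=F_j$. Otherwise let $s=g/(5B^2)$, and let $\zeta$ be a pole of $F_j$.

If (13) holds with $y,y'\in C$, then by (6)

$$|\zeta-c|\le3B\operatorname{diam}C\le\frac{3BNg}{\lambda\Lambda}\le\frac{s}{\lambda\Gamma}.$$

In every other case $|\zeta-c|\ge s$. For if $h(\zeta)\ge1/b$, or if exactly one of $y,y'$ lies in $C$, then $|\zeta-c|\ge h(\zeta)\ge g/(2B)$. If neither lies in $C$, then

$$g\le|y-c|\le4B^2h(\zeta)+|\zeta-c|\le5B^2|\zeta-c|.$$

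Consequently, for every $r$ satisfying (5), both $(c,r)$ and $(c,r/\lambda)$ are necks of $F_j$, and all these necks have the same inner poles. Put

$$F_{j+1}=F_j^++F_j^-\circ\psi^{-1}.$$

This function does not depend on $r$, and it lies in $R_{l',m'}$ by (∗). Proposition 2, used at the two necks, and (14) give $\|F_j-F_{j+1}\circ\pi\|\le4\tau$ for every such $r$. Since $\pi$ is onto, $\|F_{j+1}\|\le3+4j\tau$.

The dilated poles are $b$-attached to $Y_{j+1}$, because all three distances in (13) are multiplied by $\lambda$. For any other pole, the pair $y,y'$ changes only if exactly one of its points lies in $C$. That point moves by at most $\theta|y-y'|$, where $\theta=N/\Lambda$. Both $(b+\theta)/(1-\theta)$ and $(1+\theta)b$ are at most $b+1$. Thus all poles of $F_{j+1}$ are $(b+1)$-attached to $Y_{j+1}$.

We end with a function $\hat F$, the same for all steps of the run, such that for every map $\Pi$ that occurs

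$$\|F-\hat F\circ\Pi\|\le\eta/4,\qquad\|\hat F\|\le3+\eta/4.\tag{16}$$

Its poles have height at least $\Lambda^{-N}/(2B)$. Take the ball of Proposition 1 for $\hat F$, with $J=I$, $A=1$ and $H=2B\Lambda^N$. Its members satisfy $|P'|<4Q'$, and hence every cut made in (a).

Suppose that (b) finds $x$ with $|x-x_0|\le\rho$. Then $\sigma(R-F)(x)\ge\eta$. By (15) and (16), $\sigma(\hat R-\hat F)(\Pi(x))\ge\eta/2$. By (9), this cut too holds throughout the ball. The ball cannot survive $T$ cuts, so some step gives a radius greater than $\rho$. ∎

It remains to show that (i) and (ii) build a set $Y$ to which the poles of some good approximation are attached.

PROPOSITION 5. *If $\Delta\ge d^*$, part* (i) *of the test does not fail.*

PROOF. Let $Z$ consist of $0$, $1$ and those real parts of poles of $R^*$ which lie in $I$. Divide $I$ at these points and at the midpoints between consecutive ones. This gives at most $2(m+1)$ intervals. Each has an endpoint $c\in Z$ such that $|x-\zeta|\ge|x-c|$ for all its points $x$ and all poles $\zeta$ of $R^*$.

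In such an interval, let $\rho$ range over $\frac12$ and the numbers $|\zeta-c|$. Call the subintervals $\rho/M^2\le|x-c|\le M^2\rho$ *zones of the first kind*. Call the closures of the components of the remainder *zones of the second kind*. In all there are at most $2(m+1)(2m+3)\le(n+2)^2$ zones, and they cover $I$. It suffices to show that a piece starting at a point $t$ of a zone with right end $e>t$ contains $J=[t,e]$.

If $x$ is interior to a zone of the second kind, then $(c,|x-c|)$ is a neck of $R^*$, and its inner poles do not depend on $x$. By (11), $R^*$ is within $2\tau$ of a constant on the zone. This constant is within $\Delta_1$ of $f$ there. Its ball from Proposition 1 therefore satisfies every cut (3) of level $\Delta_2$ made at a point of $J$. So the first application of P1 has reach at least $e$.

In a zone of the first kind, all poles of $R^*$ are at distance at least $|J|/M^4$ from $J$. Then $(t,|J|/M^6)$ is a neck without inner poles, and $|R^*(x)-R^*(t)|\le\tau$ for $|x-t|\le|J|/M^5$. The preceding argument gives $a=t'-t\ge|J|/M^5$. If $a\ge|J|$ we are done. Otherwise apply Proposition 1 to $R^*$, with $A=|J|/a\le M^5$ and $H=M^4$. It shows in the same way that the second application of P1 has reach at least $e$. ∎

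Call a pole $\zeta$ *visible* if $\operatorname{dist}(\zeta,X)\le2\Gamma h(\zeta)$.

PROPOSITION 6. *If $\Delta\ge d^*$, there is $F\in R_{l,m}$ with $\|f-F\|\le\Delta_3$, all of whose poles are visible.*

PROOF. Begin with $F=R^*$ and $D=\Delta_2$. Suppose that $F$ has an invisible pole $\zeta$. Since $0,1\in X$, this pole is not real, and $c=\operatorname{Re}\zeta$ lies in $(0,1)$. The number $s=\operatorname{dist}(c,X)\le\frac12$ satisfies $s+h(\zeta)>2\Gamma h(\zeta)$, so $s>\Gamma h(\zeta)$. Choose a neck $(c,r)$ of $F$ by (5). Both $\zeta$ and $\bar\zeta$ are inner.

The interval $[c-s,c+s]$ lies in one piece. By the definition of $X$, the function $G$ of that piece has no pole in $|z-c|<s$. Hence Proposition 3 applies, with $G^-=0$.

Passing to (12) removes at least two poles, including $\zeta$, and introduces only $c\pm ir$. These are visible, since their distance from $X$ is at most $s+r\le2\Gamma r$. The type is preserved by (∗), and $D$ increases by $3\tau$. After at most $m$ such changes no invisible pole remains. Finally, $3m\tau\le\eta$. ∎

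PROPOSITION 7. *If $\Delta\ge d^*$, there is $F\in R_{l,m}$ with $\|f-F\|\le\Delta_{3m+3}$, all of whose poles are attached to the final set $Y$.*

PROOF. We show by induction that after $i-1$ rounds there is $F\in R_{l,m}$ with $\|f-F\|\le\Delta_{3i}$ and at most $m-i+1$ unattached poles, all of them visible. Proposition 6 is the case $i=1$. All levels are at most $\frac32$, so $\|F\|\le\frac52$.

Consider round $i$. If all poles of $F$ are attached at its start, keep $F$. Otherwise let $\zeta$ be an unattached pole of least height $h$. Then $h<1/B$. Let $c$ be a point of $X$ nearest to $\zeta$, so that

$$h\le|\zeta-c|\le2\Gamma h.\tag{17}$$

If $\zeta$ is real, $c$ is an endpoint of $I$.

Choose a neck $(c,r_0)$ of $F$ by (5), with $h$ in place of $s$. Let $k$ be the number of its inner poles. Their heights are less than $h$. Hence they are attached, neither $\zeta$ nor $\bar\zeta$ is among them, and $k\le m-1$.

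By (11), the function $F^-+F^+(c)\in R_{k,k}$ has norm at most $3$, and it is within $\Delta_{3i+1}$ of $f$ on $I\cap[c-r_0,c+r_0]$. By Proposition 4, the application of P2 belonging to $c$ and $k$ returns some $G\in R_{k,k}$ of radius $\rho>r_0$. Put $s=\min(\rho,\frac12)$. Then $s\ge r_0\ge h/\Gamma$. After the round, $Y$ contains $c$ and a point $c'$ with $|c-c'|=s$, and all poles of $G$ are attached.

Suppose that $s\le Bh$. By (17), $|\zeta-c|\le2\Gamma^2s=Bs$. So the pair $c,c'$ attaches $\zeta$, and we keep $F$.

Suppose instead that $s>Bh$. By (5) choose a common neck $(c,r)$ of $F$ and $G$, which together have at most $n$ poles. Here $r/M^2\ge s/\Gamma>2\Gamma h$. The inner poles of $F$ at this neck therefore include the former $k$, as well as $\zeta$ and $\bar\zeta$.

Form (12) at this neck, with $w$ of degree one if $\zeta$ is real and of degree two otherwise. Since $G^-$ has at most $k$ poles, the total number of poles does not increase. Thus $\tilde F\in R_{l,m}$ by (∗), and

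$$\|f-\tilde F\|\le\Delta_{3i+2}+3\tau\le\Delta_{3i+3}.$$

The poles of $w$ have height $r$ and lie at distance $r$ from $c$. As $r\le s\le\Gamma r$, the pair $c,c'$ attaches them. So every unattached pole of $\tilde F$ is a pole of $F^+$, and $\zeta$ is not one of these.

In both cases the number of unattached poles has decreased. ∎

PROOF OF THEOREM 1. If $\Delta\ge d^*$, part (i) is completed by Proposition 5. Proposition 4, applied with $\rho=1$ to the function of Proposition 7, then shows that the test succeeds. A failure therefore proves $\Delta<d^*$. A success, at any level, supplies a member of $R_{l,m}$ with error at most $\Delta+\varepsilon/2$. Hence $u\le d^*$ and $\|f-R\|\le v+\varepsilon/2$ throughout the algorithm. This gives the stated inequalities.

There are $\lceil\log_2(2/\varepsilon)\rceil=O(L)$ tests. Each has at most $2(n+2)^2+m^2|X|+1=O(n^5)$ runs, and each run has at most $T=O(n^{10}L)$ steps. ∎

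Now let $l,m$ be arbitrary. In place of (∗) we work with the factors of $P$ and $Q$.

PROPOSITION 8. *Under the hypotheses of Theorem 2, there is $F\in R_{l,m}$ with $\|f-F\|\le d^*+2m\eta$, all of whose poles have height at least $\delta/(2\Gamma)$.*

PROOF. Put $s=\delta/2$. Starting from $R^*$, it suffices to reduce the number of poles of height less than $s/\Gamma$ at a cost of $2\eta$ in the error. Let $D=\|f-F\|\le\frac32$, so that $\|F\|\le\frac52$, and let $\zeta$ be such a pole. Let $c$ be the point of $I$ nearest to $\zeta$, and put $J=I\cap[c-s,c+s]$. The oscillation of $f$ on $J$ is at most $\eta$.

Suppose first that $|F|\le\eta$ somewhere in $J$. Then $|f|\le D+2\eta$ on $J$. With $r=s/M$, define on $I$

$$\chi(x)=\frac{|x-c|+h(\zeta)}{|x-c|+r}\quad(\zeta\text{ real}),\qquad 
\chi(x)=\frac{(x-\zeta)(x-\bar\zeta)}{(x-\operatorname{Re}\zeta)^2+r^2}\quad(\zeta\text{ not real}).$$

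The numerator of $\chi$ divides the denominator of $F$, so $\chi F\in R_{l,m}$. The new poles have height at least $r$. We have $0\le\chi\le1$ on $I$, and $1-\chi\le1/M$ on $I\setminus J$. On $J$ the value $\chi F$ lies between $0$ and $F$, and elsewhere it is within $\eta$ of $F$. Thus $\|f-\chi F\|\le D+2\eta$.

Suppose next that $|F|>\eta$ throughout $J$. By (5) choose a ring about $c$ free of zeros and poles of $F$. Let it surround $p$ zeros and $k$ poles. The latter include $\zeta$. Write $F=UV$, where $U$ is the quotient of the monic polynomials with these zeros and poles.

For $|x-c|\ge r/M$, the ratio $U(x)/(x-c)^{p-k}$ is a product of at most $n$ factors $(1+z)^{\pm1}$ with $|z|\le1/M$. It therefore equals $e^\theta$ with $|\theta|\le2n/M\le\tau$. The same is true of $V(x)/V(c)$ for $|x-c|\le Mr$.

Compare $|F|$ at points of $J$ at distances $Mr$ and $r/M$ from $c$. The ratio is within a factor $e^{4\tau}$ of $M^{2(p-k)}$, and it lies between $\eta/3$ and $3/\eta$. Hence $p=k$.

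It follows that $|V-F|\le\eta$ at the points of $I$ with $|x-c|\ge r$. For $|x-c|\le r$, take $x'\in J$ with $|x'-c|=r$. Then $|V(x)-F(x')|\le\frac52(e^{3\tau}-1)\le\eta$. So $V\in R_{l,m}$ has error at most $D+2\eta$. It has lost the pole $\zeta$ and gained none. ∎

PROOF OF THEOREM 2. Apply Proposition 1 to the function of Proposition 8, with $J=I$, $A=1$ and $H=2\Gamma/\delta$. Every member of the ball has $Q'>0$ and error at most $d^*+\varepsilon$.

Suppose that $d_K>d^*+\varepsilon$. At each of the first $K$ cuts that has the form (4),

$$\sigma(P/Q-f)(x)>d^*+\varepsilon\ge\sigma(P'/Q'-f)(x).$$

So all $K$ cuts hold throughout the ball. By (10), $K=O(n^3\log(1/\delta)+n^4L)$. ∎

## 4. Application

For $l\ge m-1$, apply Algorithm 1 successively with $\varepsilon=2^{-2^j}$, $j=0,1,\dots$. By Theorem 1, after $K$ steps the error of the latest output exceeds $d^*$ by at most $C_1e^{-C_2\sqrt K}$, where $C_1,C_2>0$ depend only on $n$. Thus the convergence is uniform on the whole unit ball of $C[0,1]$.

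For any type, suppose that $\|f\|\le1$ and $|f(x)-f(x')|\le C_0|x-x'|^\alpha$. Theorem 2 then gives $d_K-d^*\le C_1e^{-C_2K}$, with positive constants depending only on $n$, $C_0$ and $\alpha$. This holds whether or not $R^*$ is degenerate.

The exponents have not been optimized. We make no claim about rounding errors or practical speed. Whether a bound like that of Theorem 1 holds for $l<m-1$ is left open.

When an error curve has finitely many local extrema and they are known, a crossing search amounts to solving one monotone equation. The following example shows that it cannot be replaced by a bounded number of searches for a maximum.

EXAMPLE. Let $l,m\ge1$. Suppose that a deterministic method learns about $f$ only by questions of the following kind. It names $R\in R_{l,m}$ and a closed interval $J\subset I$, possibly a single point. It is told the leftmost point of $J$ where $|f-R|$ is greatest, and the value of $f$ there. *Then for every $K$ there is a continuous $f$, $\|f\|\le1$, for which the output after $K$ questions has error at least $d^*+\frac38$.*

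To see this, measure intervals $[u,v]\subset(0,1]$ by $\log(v/u)$, and put $\gamma_k=3^{-k}/16$. After $k$ questions, $f$ will have been fixed outside the interior of an interval $W_k$. It will equal $-\frac12$ and $\frac12$ at the left and right ends of $W_k$, and stay within $\frac1{16}$ of these values on the respective sides. The answers will be correct for every continuous completion with $|f|\le\frac12+\gamma_k$ on $W_k$. Initially $f$ is constant on each side of $W_0$.

Given the next question, choose $W\subset W_k$ on which $R$ is monotone and whose interior contains no endpoint of $J$. Divide $W$ into thirds.

(i) If $R$ changes by more than $2$ on both outer thirds, let $W_{k+1}$ be the middle third. Extend $f$ up to it by the constants $\mp\frac12$.

(ii) Otherwise an outer third contains an interval $W'$ on which $R$ changes by at most $\gamma_{k+1}$. Let $W_{k+1}$ be the middle third of $W'$. Extend $f$ by the same constants, except for a dip to $-\frac12-\gamma_k$ in the first third of $W'$ and a peak of $\frac12+\gamma_k$ in the last.

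In both cases, for every permitted completion, the values of $f-R$ on $W_{k+1}$ lie strictly between two of its values on $W\setminus W_{k+1}$. Also, either $W\subset J$ or $W_{k+1}$ misses $J$. So the answer is already determined.

The choices can be made so that the measure of $W_k$ shrinks by a factor bounded in terms of $n$ and $k$. If $W_0$ is long enough, $W_K$ therefore contains an interval $[s/17,17^3s]$.

For $a=s$ and $a=17^2s$, let $F_a(x)=(x-a)/(2(x+a))$. Complete $f$ on $W_K$ by $\frac98F_a$, truncated to $[-\frac12,\frac12]$. Each completion is within $\frac18$ of its $F_a$ on $I$, so $d^*\le\frac18$ for both. They give the same answers, yet they differ by $1$ at $x=17s$. The output thus has error at least $\frac12$ for one of them.
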